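\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{The Tail Exponent of Overselling in Large-Capacity\\ Mean Field Games of Ticket Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how deeply firms oversell in the ticket-pricing Mean Field Game of Chen and Nakano when capacity $K$ and the selling horizon grow proportionally. We assume a convex terminal penalty of subexponential growth whose limiting slope is at least the monopoly choke price, a cancellation cost of at most that price, and cancellations that continue until departure. The number of denied boardings has an exponential tail, uniformly in $K$, exactly when an explicit index of the model is positive. In that case, for a firm whose capacity strictly binds and for $1\ll j\ll K$, the probability of at least $j$ denied boardings is $\exp\{-(\lambda_*/\mu+o(1))j\}$, where $\lambda_*$ and $\mu$ are the fluid sales and cancellation rates at departure. This holds in every equilibrium and under every tie-breaking rule. The exponent does not depend on the penalty, so a quadratic penalty gives the same exponent as a linear one. A second theorem gives the tail exponents of denied boardings and of empty seats for a single capacity-constrained firm that sells throughout the horizon and has a general uniformly concave revenue rate.
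\end{abstract}

\section{Introduction}

An airline that accepts more bookings than it has seats relies on cancellations to remove the excess before departure \cite{rothstein,subramanian}. When too few cancellations arrive, passengers are denied boarding. A carrier or a regulator would like to know how likely a large number of denied boardings is, and how far a steeper schedule of penalties can reduce that likelihood.

Chen and Nakano \cite{chen} raise this question in a competitive market. They add negative inventory, cancellations and terminal penalties to the Mean Field Game (MFG) of \cite{aydin}, and they prove that an equilibrium exists. Their computations indicate that a quadratic penalty acts as a soft boundary on inventory and, in a stress case, gives a milder lower tail than a linear penalty. They do not assert a limit theorem for this effect, and they leave uniqueness of the equilibrium open.

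We prove such a limit theorem for large capacity. Our standing assumptions are a convex penalty of subexponential growth, a cancellation cost no larger than the monopoly choke price, and a positive cancellation rate at departure. For the game we also assume that the limiting slope of the penalty is at least the choke price.

The paper makes three contributions. First, it gives a necessary and sufficient condition for the number of denied boardings to have an exponential tail uniformly in the capacity $K$. The condition is that even the most heavily booked firms are still selling at departure in the fluid limit. The soft boundary then has bounded width, although the noise in sales and cancellations is of order $\sqrt K$. Second, under this condition it identifies the tail for every firm whose capacity strictly binds:
\[
 \PP(\text{at least $j$ denied boardings})=\exp\Big\{-\Big(\frac{\lambda_*}{\mu}+o(1)\Big)j\Big\},\qquad 1\ll j\ll K .
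\]
Here $\lambda_*$ and $\mu$ are the fluid sales and cancellation rates at departure. Both are explicit, and neither depends on the penalty. Third, it determines both tails of the terminal inventory for a single firm with general demand, under corresponding nondegeneracy conditions. To our knowledge these exponents were unknown even for a monopolist.

The results on the game hold for every equilibrium, so uniqueness is not needed. The main difficulty is that the tail is decided in a final period of length of order $j$, which the fluid limit does not resolve. Optimal prices and the mean field must therefore be controlled on every time scale between $1$ and $K$. Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. The proofs are in Appendices~\ref{app:single}--\ref{app:eq}.

\section{Related Literature}

Mean field models of price and quantity competition with exhaustible stock are studied in \cite{chan,graber,camilli}. We borrow from \cite{chan} the idea of expressing the demand intercept through aggregate sales. In our setting this gives only a pair of inequalities, because firms that sell nothing still contribute a quote to the mean price. Discrete inventories appear in \cite{aydin} and in the work of Donnelly and Li \cite{donnelly}, who examine penalized overselling numerically. Gallego and Hu \cite{gallegohu} relate a stochastic pricing game with finitely many firms to its deterministic counterpart.

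The large-capacity regime is that of Gallego and van Ryzin \cite{gvr}, whose comparison between a fluid bound and a fixed-price policy underlies our Lemma~\ref{lem:track}. Without cancellations, Jasin \cite{jasin} shows that re-solving the fluid problem loses only a logarithmic amount, and Wang and Wang \cite{wang} show that it is within a constant of the optimal policy. Both use the martingale behavior of the re-solved sales rate. Lemma~\ref{lem:conc} is a counterpart for the optimal marginal value, and it rests on a local form of the discrete one-sided Lipschitz estimate for conservation laws \cite{brenier}. Abdallah and Reed \cite{abdallah} approximate the optimal value and policy in several asymptotic regimes. Our tail bounds use the standard method of exponential tilting \cite{shwartz}.

Asymptotic work on overbooking has concentrated on expected profit. Dai, Kleywegt and Xiao \cite{dai} obtain a square-root loss bound for networks with cancellations and no-shows. Freund and Zhao \cite{freund} obtain bounded loss for admission control of one resource with no-shows. These results compare a policy with a benchmark. Our object is the distribution of overselling under the optimal policy itself.

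\section{Mean Field Game Framework with Large Capacity}\label{sec:model}

\subsection{Inventory dynamics and equilibrium}

We use the model of \cite{chen}. A firm has inventory $X_t\in\{-M,\dots,K\}$ and quotes a price $p\in[0,P_{\max}]$, where $P_{\max}\ge1$. Given the demand intercept $b(t)$, it sells at rate $(b(t)-p)^+$ unless $X_t=-M$. Each of its $K-X_t$ bookings is canceled at rate $\gamma(t)$, at a cost $R$. At departure the firm has $X_T^+$ empty seats and $X_T^-$ denied boardings, and it pays $\Psi(X_T)=\psi(X_T^-)$. With discount rate $r$ and $C_k=V_k-V_{k-1}$, the value function solves
\begin{equation}\label{eq:hjb}
 \dot V_k-rV_k+\mathbf 1_{\{k>-M\}}\max_{p\in[0,P_{\max}]}(b-p)^+(p-C_k)+\gamma\,(K-k)(C_{k+1}-R)=0
\end{equation}
with $V_k(T)=-\Psi(k)$. Let $\epsilon\ge0$ be the strength of competition.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium is a pair of measurable maps $b(t)$ and $\alpha(t,k)$ with the following properties. For all $t$ and $k>-M$, the price $\alpha(t,k)$ attains the maximum in \eqref{eq:hjb}. For all $t$, the law $m(t)$ of the inventory under $\alpha$ satisfies
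\begin{equation}\label{eq:cons}
 b(t)=\frac{1+\epsilon\sum_{k>-M}m_k(t)\alpha(t,k)}{1+\epsilon\sum_{k>-M}m_k(t)} .
\end{equation}
\end{definition}

Thus $0<b\le P_{\max}$, and the monopoly choke price is $1$. A firm with $C_k\ge b$ may quote any price in $[b,P_{\max}]$. The selected equilibria of \cite{chen} correspond to one such choice. They exist whenever $\gamma$ is continuous and $m(0)$ is not concentrated at $-M$ \cite[Proposition 3.1]{chen}, and hence for every $K$ below.

\subsection{Scaling and penalty functions}

Let $\Lambda$ be an upper bound on sales rates. In the game we take $\Lambda=P_{\max}$.

\begin{assumption}\label{ass}
The constants $\epsilon$, $P_{\max}$, $R\in[0,1]$ and the function $\psi$ do not depend on $K$.
\begin{enumerate}
\item[(a)] We have $T=\tau K$, $r=\rho/K$ and $\gamma(t)=g(t/K)/K$. Here $\tau>0$, $\rho\ge0$, and $g\ge0$ is continuous on $[0,\tau]$ with $\mu:=g(\tau)>0$.
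\item[(b)] We have $M=\lceil M_0K\rceil$ for a constant $M_0\ge e^{\Gamma}(1+\tau+2\Lambda\tau)$, where $\Gamma=\int_0^\tau g$.
\item[(c)] The function $\psi:\{0,1,\dots\}\to[0,\infty)$ is convex and not identically zero, with $\psi(0)=0$ and $\log(1+\psi(j))=o(j)$.
\end{enumerate}
\end{assumption}

By (a), a ticket's chance of being canceled stays of order one, and a full flight receives cancellations at rate $\mu$ near departure. Condition (b) keeps the artificial boundary $-M$ away from all fluid paths. We write
\[
 c_\infty=\lim_{j\to\infty}\big(\psi(j+1)-\psi(j)\big)\in(0,\infty].
\]
The linear penalty $c_1j$ has $c_\infty=c_1$, and the quadratic penalty $c_2j^2$ has $c_\infty=\infty$.

The population starts from $X_0=\lceil\chi K\rceil$, where $\chi$ has a fixed law $\nu$ on $[0,1]$ with $x_-:=\min\operatorname{supp}\nu>0$. We write $\PP$ for the population law and $\PP_x$ for the law of an optimizing firm that starts from $\lceil xK\rceil$.

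\subsection{Fluid quantities}

Define
\begin{gather*}
 S(t)=e^{-\int_t^T\gamma},\qquad D(t)=e^{-r(T-t)}S(t),\\
 c^\theta(t)=D(t)\Big(\theta+R\int_t^T\frac{\gamma}{D}\Big),\qquad
 f(t)=1-c^1(t)=D(t)\int_t^T\frac{r+(1-R)\gamma}{D}\ \ge0 .
\end{gather*}
These functions depend on $(t,K)$ only through $t/K$. A booking made at time $t$ survives with probability $S(t)$. Its expected cost is $c^\theta(t)$ if a seat at departure is worth $\theta$. We will see that fluid sales paths have the form $\big(f/(2+\epsilon)+yD\big)^+$, so that $y^+$ is the sales rate at departure. Set
\begin{equation}\label{eq:lstar}
 \lambda_*(x)=\frac{K-(1-x)KS(0)-(2+\epsilon)^{-1}\int_0^TSf}{\int_0^TSD}.
\end{equation}
This increasing affine function does not depend on $K$. When it is nonnegative, it is the value of $y$ that exactly fills the flight from initial inventory $xK$. When $\lambda_*(x_-)>0$, let $b_*\in(0,1]$ be the unique solution of
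\begin{equation}\label{eq:bstar}
 b_*=1-\epsilon\int\min\{\lambda_*(x),b_*/2\}\,\nu(dx).
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{The soft boundary in equilibrium}

\begin{theorem}[Threshold and tail exponent]\label{thm:mfg}
Let Assumption~\ref{ass} hold with $c_\infty\ge1$, and choose any equilibrium for each $K$.
\begin{enumerate}
\item[(i)] If $\lambda_*(x_-)>0$, there is a constant $B$ such that $\PP(X_T\le-j)\le Be^{-j/B}$ for all $j\ge1$ and all $K$. If $\lambda_*(x_-)\le0$, then $\E\exp(qX_T^-)\to\infty$ as $K\to\infty$ for every $q>0$.
\item[(ii)] Suppose that $\lambda_*(x_-)>0$, and let $x\in(0,1]$ satisfy $0<\lambda_*(x)<b_*/2$. For all integers $j=j_K\to\infty$ with $j/K\to0$,
\[
 \frac1j\log\PP_x(X_T\le-j)\to-\frac{\lambda_*(x)}{\mu},\qquad
 \frac1j\log\PP_x(X_T\ge j)\to-\zeta ,
\]
where $\zeta>0$ solves $\tfrac12b_*e^{-\zeta}-\mu\zeta=\lambda_*(x)$.
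\item[(iii)] Suppose that $\lambda_*(x_-)>0$, and let $x\in(0,1]$ satisfy $\lambda_*(x)>b_*/2$. Then $\PP_x(X_T\le0)\le Be^{-K/B}$ for some constant $B$.
\end{enumerate}
\end{theorem}

Capacity strictly binds in case (ii) and is slack in case (iii). The proof is in Appendix~\ref{app:eq}.

\subsection{General demand}\label{sec:general}

Consider now a single firm that chooses its sales rate $\lambda\in[0,\Lambda]$ and earns revenue at rate $\pi_K(t,\lambda)$. We assume that $\pi_K$ is measurable in $t$, continuous in $\lambda$ and bounded uniformly in $K$. We also assume that $\pi_K(t,0)=0$ and that $\pi_K(t,\lambda)+\kappa\lambda^2$ is concave in $\lambda$ for a fixed $\kappa>0$. Let $\ell_K(t,c)$ be the maximizer of $\pi_K(t,\lambda)-\lambda c$. For a given $x\in(0,1]$ we use three conditions.
\begin{enumerate}
\item[(S1)] There is a continuous function $\ell$ on $[0,\tau]\times[0,\infty)$ such that
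\[
 \sup_{t\le T-s}\ \sup_{c\ge0}|\ell_K(t,c)-\ell(t/K,c)|\to0\quad\text{as }\min\{s,K\}\to\infty .
\]
\item[(S2)] Some $\theta_*\in(0,c_\infty)$ satisfies $(1-x)KS(0)+\int_0^TS(t)\,\ell(t/K,c^{\theta_*}(t))\,dt=K$.
\item[(S3)] There are $\theta_2>\theta_*$, $h>0$ and $s_0$ such that $-\partial_c\ell_K(t,\cdot)\ge h$ almost everywhere on $[0,c^{\theta_2}(t)]$, for all $t\le T-s_0$ and all large $K$.
\end{enumerate}
Condition (S2) says that capacity strictly binds in the fluid problem. A monopolist with a fixed linear, exponential or logit demand curve satisfies (S1), and satisfies (S3) if the fluid sales rate in (S2) never vanishes. The conditions allow demand to behave irregularly during a bounded final period, which is needed for the game.

\begin{theorem}[Tail exponents for general demand]\label{thm:single}
Let Assumption~\ref{ass} and (S1)--(S3) hold. Put $\lambda_*=\ell(\tau,\theta_*)$, $\lambda_+=\ell(\tau,0)$ and $\lambda_-=\ell(\tau,c_\infty)$, with $\lambda_-=0$ if $c_\infty=\infty$. Let $\xi,\zeta>0$ solve
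\begin{equation}\label{eq:exp}
 \lambda_-e^{\xi}+\mu\xi=\lambda_*=\lambda_+e^{-\zeta}-\mu\zeta .
\end{equation}
Then, under the optimal policy, for all integers $j=j_K\to\infty$ with $j/K\to0$,
\[
 \frac1j\log\PP_x(X_T\le-j)\to-\xi,\qquad \frac1j\log\PP_x(X_T\ge j)\to-\zeta .
\]
Moreover, $\PP_x(|X_T|\ge j)\le Be^{-j/B}$ for all $j$ and $K$ and some constant $B$.
\end{theorem}

The proof is in Appendix~\ref{app:tail}. Its key step shows that, with time $s$ remaining and $1\ll s\ll K$, the optimal sales rate in state $k$ is close to $\mu+k/s$, truncated to $[\lambda_-,\lambda_+]$. The firm spreads its remaining seats and its expected cancellations evenly over the remaining time. The penalty enters this rule only through $\lambda_-$. Once $\lambda_-=0$, a steeper penalty has no further effect at this order, since a firm that has stopped selling can only wait.

\subsection{Penalty shape}

In Theorem~\ref{thm:mfg}(ii), the penalties $c_1j$ with $c_1\ge1$, $c_2j^2$ with any $c_2>0$, and all higher powers give the same exponent. Their effect on the tail is a factor $e^{o(j)}$. The next bound, proved in Appendix~\ref{app:single}, shows that the growth restriction cannot be dropped.

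\begin{proposition}\label{prop:exp}
Let $\pi_K$ be a revenue rate as in Section~\ref{sec:general}, and let Assumption~\ref{ass} hold without the growth condition on $\psi$. For each $x\in(0,1]$ there is a constant $B$ such that
\[
 \big(\psi(j)-\psi(j-1)\big)\,\PP_x(X_T\le-j)\le B\qquad\text{for all }j\ge1\text{ and all }K.
\]
\end{proposition}

This bound applies in every equilibrium. The formula in Theorem~\ref{thm:mfg}(ii) therefore fails for $\psi(j)=e^{\beta j}-1$ when $\beta>\lambda_*(x)/\mu$.

\subsection{Cancellation timing and mean-field coupling}

Within case (ii), the exponent $\lambda_*(x)/\mu$ does not depend on the competitors' inventory distribution $\nu$. By \eqref{eq:lstar} it increases with $\epsilon$, strictly unless $f\equiv0$. Stronger coupling thus thins the tail under this demand specification, in the direction of the reduced overselling observed in \cite{chen}. Late cancellations thicken it. Doubling $g(\tau)$ by a change on a short final interval alters $\lambda_*(x)$ arbitrarily little, and so nearly halves the exponent.

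For an example, the parameters of \cite{chen} at $K=100$ correspond to $\tau=2$, $\rho=4$, $\epsilon=0.4$ and $R=0.3$. Let $\nu$ give equal weight to $0.22$ and $0.52$, the centers of their two inventory groups. With their benchmark rate $g\equiv0.5$ both groups are slack. With their stress rate $g\equiv0.1$ we have $\lambda_*(0.22)<0$, so there is no uniform exponential tail. With the intermediate rate $g\equiv0.3$ we find $\lambda_*(0.22)\approx0.217$ and $b_*\approx0.870$. The first group then has exponent about $0.72$ under both of their penalties, $2j$ and $0.1j^2$. These statements describe the limit $K\to\infty$ and are not estimates at $K=100$.

\section{Conclusion}

Under the stated assumptions, overselling at large capacity has a uniform exponential tail exactly when all firms are still selling at departure in the fluid limit. For a firm whose capacity strictly binds, the exponent is then the ratio of its final sales rate to its final cancellation rate. It is the same in all equilibria and for all convex subexponential penalties with limiting slope at least one.

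The exponents do not determine the probability of at least one denied boarding, or the subexponential factors through which penalties differ. When $\lambda_*(x_-)\le0$ we show that the uniform exponential tail fails, but we do not identify the scale of overselling. The model also has no separate no-shows at departure. A fixed no-show probability would add noise of order $\sqrt K$ that prices cannot correct.

\appendix

\section{Estimates for a Single Firm}\label{app:single}

This appendix applies to any revenue rate as in Section~\ref{sec:general} and does not use (S1)--(S3). We write $s=T-t$. The letter $B$ denotes positive constants that may change from line to line. They may depend on the fixed data, but not on $K$, $t$ or the particular revenue rate. A term $o(s)$ is bounded in absolute value by $\delta s+B_\delta$ for every $\delta>0$, with the same uniformity. Differential equations hold for almost every $t$. Note that $1/B\le D\le S\le1$.

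Let $H(t,c)=\max_\lambda\{\pi_K(t,\lambda)-\lambda c\}\ge0$. Then $\partial_cH=-\ell_K$. The function $\ell_K(t,\cdot)$ is nonincreasing and $(2\kappa)^{-1}$-Lipschitz, and $\ell_K(t,c)\le B/c$ for $c>0$. Strong concavity gives
\begin{equation}\label{eq:strong}
 H(t,c)-\pi_K(t,\lambda)+\lambda c\ge\kappa\big(\lambda-\ell_K(t,c)\big)^2 .
\end{equation}
We use Freedman's inequality in the form of \cite[Lemma 2.1]{geer}. If a martingale $N$ starts at $0$, has jumps of size at most $\beta$ and has predictable quadratic variation at most $v$, then
\begin{equation}\label{eq:freedman}
 \PP(\sup|N|\ge y)\le2\exp\Big(-\frac{y^2}{2(v+\beta y)}\Big).
\end{equation}

\paragraph{Marginal values.}
To avoid a boundary case at $K$, we add states $K+1,\dots,K+M$. Put $\mu_k^\pm(t)=\gamma(t)(K-k)^\pm$. In an added state the firm sells as usual and, in addition, moves down at rate $\mu_k^-$ and receives $R$. The added states cannot be reached from the original ones, whose values are therefore unchanged. All jump rates are at most $B$, and
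\begin{equation}\label{eq:hjb2}
 -\dot V_k=-rV_k+\mathbf 1_{\{k>-M\}}H(t,C_k)+\mu_k^+(C_{k+1}-R)-\mu_k^-(C_k-R).
\end{equation}
The optimal sales rate is $\lambda_k(t)=\ell_K(t,C_k)$, with $\lambda_{-M}=0$. We write $\lambda_t$ for the sales rate along the path.

Define $\Theta_k(t)$ by $C_k=c^0+D\Theta_k$, so that $C_k=c^{\Theta_k}$, and set $\Theta_{-M}=\infty$. For $k\ge-M+2$ let $G_k=\Theta_{k-1}-\Theta_k$, and let $a_k$ be the average of $\ell_K(t,\cdot)$ between $C_k$ and $C_{k-1}$. Taking differences in \eqref{eq:hjb2} and using $\dot c^\theta=(r+\gamma)c^\theta-\gamma R$ gives
\begin{align}
 -\dot\Theta_k&=(a_k+\mu^-_{k-1})G_k-\mu_k^+G_{k+1},\label{eq:theta}\\
 -\dot G_k&=(a_{k-1}+\mu^-_{k-2})G_{k-1}+\mu_k^+G_{k+1}-(a_k+\mu_{k-1}^-+\mu_{k-1}^+)G_k.\label{eq:G}
\end{align}
In the lowest equation of each system, the first term on the right is replaced by $H(t,C_{-M+1})/D\ge0$.

\begin{lemma}\label{lem:basic}
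We have $\Theta_k\ge0$ and $G_k\ge0$, and $\Theta_k(0)\le BK/k$ for $1\le k\le K$. If $c_\infty<\infty$, then $\Theta_k(t)\le c_\infty+o(1)$ as $K\to\infty$, uniformly in $t$ and in $k\ge-K/2$.
\end{lemma}

\begin{proof}
With the $a_k$ frozen, \eqref{eq:theta} and \eqref{eq:G} are linear systems in $\Theta$ and in $G$ with nonnegative off-diagonal coefficients and sources. Their terminal data are nonnegative because $\Psi$ is nonincreasing and convex. Hence the solutions are nonnegative. Next, $V_k(0)\le BK$, while never selling gives $V_0(0)\ge-BK$. By concavity, $kC_k(0)\le V_k(0)-V_0(0)\le BK$.

For the last claim we may take $k\le K$. There \eqref{eq:theta} is the backward equation of a chain that moves down at rate at most $\Lambda$. Its terminal data are at most $c_\infty$, and it has a bounded source at $-M+1$. Reaching that state from $k\ge-K/2$ takes at least $2\Lambda T$ downward jumps when $K\ge2$. The source therefore contributes at most $BKe^{-K/B}$.
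\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
By \eqref{eq:theta}, the drift of $\Theta_{X_t+1}(t)$ at $X_t=k\le K$ is
\[
 (\lambda_k-a_{k+1})G_{k+1}+(\mu^+_{k+1}-\mu^+_k)G_{k+2}\le0 ,
\]
with the first term replaced by $-H(t,C_{-M+1})/D$ if $k=-M$. Thus $\E_x[\Psi(X_T)-\Psi(X_T+1)]\le\Theta_{X_0}(0)\le B/x$, and convexity of $\psi$ gives the claim. Lemma~\ref{lem:basic} did not use the growth condition.
\end{proof}

\paragraph{Comparison with fluid paths.}
For $\theta\ge0$ let $\lambda^\theta(t)=\ell_K(t,c^\theta(t))$. The fluid inventory $z^\theta$ that sells at this rate and ends at zero is defined by
\[
 S(t)\big(K-z^\theta(t)\big)+\int_t^TS\lambda^\theta=K .
\]
It is $B$-Lipschitz in $t$, and $K-M\le z^\theta(t)\le e^\Gamma\Lambda s$. Under any policy, for $u\ge t$,
\begin{equation}\label{eq:bal}
 S(u)(K-X_u)=S(t)(K-X_t)+\int_t^uS(v)\lambda_v\,dv-N_u ,
\end{equation}
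where $N$ is a martingale with $N_t=0$, jumps at most $1$ and predictable quadratic variation at most $Bs$. Equivalently,
\begin{equation}\label{eq:bal2}
 S(u)\big(X_u-z^\theta(u)\big)=S(t)\big(X_t-z^\theta(t)\big)+\int_t^uS(v)\big(\lambda^\theta(v)-\lambda_v\big)dv+N_u .
\end{equation}
If the indicator in \eqref{eq:hjb2} is removed, the equation has an affine solution $A^\theta_k(t)$ with slope $c^\theta(t)$ and terminal value $\theta k$. Put $U_k^\theta=A^\theta_k-V_k$. Since $U_k^\theta-U^\theta_{k-1}=D(\theta-\Theta_k)$, the sequence $U^\theta$ is convex in $k$, and any $k$ with $\Theta_k=\theta$ minimizes it.

\begin{lemma}\label{lem:track}
Let $k$ minimize $U^\theta_\cdot(t)$. Under the optimal policy, uniformly for $\theta$ in bounded subsets of $[0,\infty)$,
\begin{equation}\label{eq:track}
 \kappa\,\E_{t,k}\int_t^T\big(\lambda_u-\lambda^\theta(u)\big)^2du+\E_{t,k}\big[\Psi(X_T)+\theta X_T\big]\le o(s).
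\end{equation}
For each fixed $\theta\in(0,c_\infty)$ and all states $l$,
\begin{equation}\label{eq:fan}
 \Theta_l(t)>\theta\ \Rightarrow\ l\le z^\theta(t)+o(s),\qquad
 \Theta_l(t)<\theta\ \Rightarrow\ l\ge z^\theta(t)-o(s).
\end{equation}
\end{lemma}

\begin{proof}
For a policy started at $(t,l)$ with payoff $J$, Dynkin's formula gives
\begin{equation}\label{eq:ver}
\begin{split}
 A_l^\theta(t)-J={}&\E\int_t^Te^{-r(u-t)}\big[H(u,c^\theta)-\pi_K(u,\lambda_u)+\lambda_uc^\theta\big]du\\
 &+e^{-rs}\,\E\big[\Psi(X_T)+\theta X_T\big].
\end{split}
\end{equation}
Fix $\delta\in(0,1)$. Start at $l=\lceil z^\theta(t)+\delta s\rceil$, which is a state by Assumption~\ref{ass}(b), and sell at rate $\lambda^\theta$ except at $-M$. By \eqref{eq:bal2}, reaching $-M$ requires $N_u\le-e^{-\Gamma}K$ for some $u$. This has probability at most $2e^{-K/B}$. The integral term in \eqref{eq:ver} is therefore at most $B$, and $\E X_T\le\delta s+B$.

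Also $X_T\ge e^{-\Gamma}\delta s+N_T$, so \eqref{eq:freedman} gives $\PP(X_T\le-j)\le2e^{-\delta j/B}$. Since $\psi$ is subexponential, $\E\Psi(X_T)\le B_\delta$. Hence $U_k^\theta(t)\le U_l^\theta(t)\le\theta\delta s+B_\delta$. Applying \eqref{eq:ver} and \eqref{eq:strong} to the optimal policy from $k$ proves \eqref{eq:track}.

If $0<\theta<c_\infty$, then $\Psi(y)+\theta y\ge|y|/B-B$. So \eqref{eq:track} gives $\E|X_T|=o(s)$ and $\E\int_t^T|\lambda_u-\lambda^\theta|\,du=o(s)$. By \eqref{eq:bal2}, $|k-z^\theta(t)|=o(s)$. Finally, $\Theta_l>\theta$ implies $l\le k$, and $\Theta_l<\theta$ implies $l>k$.
\end{proof}

\paragraph{Concentration across time scales.}
The relative errors in \eqref{eq:fan} need not be summable over dyadic values of $s$. The next lemma shows that they do not accumulate along the optimal path.

\begin{lemma}\label{lem:conc}
Fix $0<\theta_1<\theta_2<c_\infty$ and $h>0$. Let $0<\sigma\le T$, and suppose that $-\partial_c\ell_K(u,\cdot)\ge h$ almost everywhere on $[0,c^{\theta_2}(u)]$ for all $u<T-\sigma/2$. If $0<\delta\le1$, $k_0\le K$ and $\Theta_{k_0}(0)\le\theta_1-\delta$, then
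\[
 \PP_{0,k_0}\Big(\sup_{t\le T-\sigma}|\Theta_{X_t}(t)-\Theta_{k_0}(0)|\ge\delta\Big)\le2e^{-\delta^2\sigma/B},
\]
where $B$ does not depend on $\delta$, $\sigma$ or $k_0$.
\end{lemma}

\begin{proof}
We may assume that $\delta\sigma$ exceeds a large constant, since otherwise the bound holds after enlarging $B$. We first show that
\begin{equation}\label{eq:ole}
 G_k(t)\le B/s\qquad\text{if } s\ge\sigma,\quad k\le K+1,\quad \Theta_k(t)\le\theta_1 .
\end{equation}
Let $\theta'=(\theta_1+\theta_2)/2$. The slope bound holds on $[t,t+s/2)$, so $z^{\theta'}(t)-z^{\theta_2}(t)\ge s/B$. By \eqref{eq:fan} at $\theta'$, we get $k\ge z^{\theta_2}(t)+s/B$. Now use the Lipschitz bound on $z^{\theta_2}$ and \eqref{eq:fan} at $\theta_2$. They give an integer $n$ with $s/B\le n<s/2$ such that $l\ge z^{\theta_2}(u)$ and $\Theta_l(u)\le\theta_2$ whenever $l\ge k-n-2$ and $t\le u\le t+n$.

In the box $|l-k|\le n$, $t\le u\le t+n$, we therefore have $G_l\le\theta_2$ and
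\[
 a_l-a_{l-1}\ge a_l-\ell_K(u,C_{l-1})\ge\tfrac12hDG_l\ge h'G_l
\]
for a constant $h'>0$. Since $\mu^-_{l-1}\ge\mu^-_{l-2}$ and $\mu^+_{l-1}\ge\mu^+_l$, equation \eqref{eq:G} yields
\begin{equation}\label{eq:ric}
 -\dot G_l\le(a_{l-1}+\mu^-_{l-2})(G_{l-1}-G_l)+\mu_l^+(G_{l+1}-G_l)-h'G_l^2 .
\end{equation}
Consider the barrier
\[
 \bar G_l(u)=L\Big(\frac1{t+n+1-u}+\frac1{n+1+l-k}+\frac1{n+1-l+k}\Big).
\]
It is at least $L$ when $u=t+n$ or $|l-k|=n$. For $|l-k|<n$, its time derivative and its differences $\bar G_{l\pm1}-\bar G_l$ are at most $2\bar G_l^2/L$. For a large constant $L\ge\theta_2$, it thus satisfies the reverse of \eqref{eq:ric}. The difference $G-\bar G$ then satisfies a linear differential inequality with nonnegative off-diagonal coefficients and nonpositive boundary data. Hence $G_k(t)\le\bar G_k(t)=3L/(n+1)$, which proves \eqref{eq:ole}.

Let $Z_t=\Theta_{X_t}(t)$, stopped at $T-\sigma$ or when $|Z_t-Z_0|\ge\delta$. Its jumps from state $k$ are $G_k$ and $-G_{k+1}$, both of size at most $B/s$ by \eqref{eq:ole}. By \eqref{eq:theta} its drift is
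\[
 \dot\Theta_k+\lambda_kG_k-\mu_k^+G_{k+1}=(\lambda_k-a_k)G_k\in[0,BG_k^2].
\]
The total drift and the predictable quadratic variation are therefore at most $B\int_\sigma^\infty s^{-2}ds=B/\sigma$. Apply \eqref{eq:freedman} with $y=\delta/2$.
\end{proof}

\section{The Tail Exponents}\label{app:tail}

We prove Theorem~\ref{thm:single}. We may take $\theta_2<c_\infty$ in (S3), and we note that $\lambda_-<\lambda_*<\lambda_+$. Write $\phi(v)=\max\{\lambda_-,\min\{v,\lambda_+\}\}$.

\paragraph{The policy near departure.}
Let $s\to\infty$ with $s/K\to0$. By (S1), for each fixed $\theta$,
\begin{equation}\label{eq:zlim}
 z^\theta(T-s)/s\to\ell(\tau,\theta)-\mu .
\end{equation}
We claim that
\begin{equation}\label{eq:resolve}
 \sup_{|k|\le K/2}\big|\lambda_k(T-s)-\phi(\mu+k/s)\big|\to0 .
\end{equation}
Take any sequence of such states. By Lemma~\ref{lem:basic}, along a subsequence, $\mu+k/s\to v\in[-\infty,\infty]$ and $\Theta_k(T-s)\to\theta_0\in[0,c_\infty]$. Then $\lambda_k(T-s)\to\ell(\tau,\theta_0)$, where $\ell(\tau,\infty)=0$. If $\theta_0<c_\infty$, then \eqref{eq:fan} and \eqref{eq:zlim} with $\theta\downarrow\theta_0$ give $v\ge\ell(\tau,\theta_0)$. If $\theta_0>0$, then letting $\theta\uparrow\theta_0$ gives $v\le\ell(\tau,\theta_0)$. In every case $\ell(\tau,\theta_0)=\phi(v)$, which proves \eqref{eq:resolve}.

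By (S1) and (S2), $z^{\theta_*}(0)/K\to x$. By (S3), $z^\theta(0)-z^{\theta'}(0)\ge(\theta'-\theta)K/B$ for $0\le\theta<\theta'\le\theta_2$ and large $K$. Hence \eqref{eq:fan} gives $\Theta_{X_0}(0)\to\theta_*$. We combine this with Lemma~\ref{lem:conc}, \eqref{eq:fan}, \eqref{eq:zlim} and the Lipschitz continuity of $\ell(\tau,\cdot)$. For each small $\delta>0$, if $\sigma\to\infty$ and $\sigma/K\to0$, then eventually
\begin{equation}\label{eq:entry}
 \PP_x\big(|\mu+X_{T-\sigma}/\sigma-\lambda_*|>\delta\big)\le2e^{-\delta^2\sigma/B},
\end{equation}
with $B$ independent of $\delta$ and of the sequence $\sigma$.

\paragraph{An explicit rate function.}
For $a\in(\lambda_-,\lambda_+)$ define $q=q_a(v)$ and $w=w_a(v)$ by
\[
 \phi(v)e^{q}+\mu q=a,\qquad w(v)=\int_v^aq_a .
\]
The function $q_a$ is nonincreasing, bounded and Lipschitz, uniformly in $a$. It vanishes at $v=a$, so $w\ge0$. It equals $\xi_a$ for $v\le\lambda_-$ and $-\zeta_a$ for $v\ge\lambda_+$, where $\xi_a$ and $\zeta_a$ solve \eqref{eq:exp} with $a$ in place of $\lambda_*$. We have the identity
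\begin{equation}\label{eq:w}
 w+vq=\phi(v)(e^q-1)+\mu(e^{-q}-1+q).
\end{equation}
Indeed, both sides vanish at $v=a$ and have zero derivative outside $[\lambda_-,\lambda_+]$. Inside this interval $(v+\mu e^{-q})q'=-1$, from which both derivatives equal $vq'$.

Set $W(s,k)=s\,w(\mu+k/s)$ for $s>0$ and real $k$. It extends continuously to $W(0,k)=\xi_ak^-+\zeta_ak^+$. By \eqref{eq:w}, with $v=\mu+k/s$,
\begin{equation}\label{eq:HJ}
 \partial_kW=-q_a(v),\qquad \partial_sW=\phi(v)\big(e^{q_a(v)}-1\big)+\mu\big(e^{-q_a(v)}-1\big).
\end{equation}

\paragraph{Upper bounds.}
Fix a small $\delta>0$. Let $\sigma=Lj$, with $L$ so large that the right side of \eqref{eq:entry} is at most $2e^{-(\xi+\zeta)j}$. Condition on a value of $X_{T-\sigma}$ for which $a=\mu+X_{T-\sigma}/\sigma$ is within $\delta$ of $\lambda_*$. With this $a$ we have $W(\sigma,X_{T-\sigma})=0$.

Let $E$ be the event that at most $\sqrt{\sigma K}$ jumps occur after $T-\sigma$. Since jump rates are bounded, its complement has probability at most $e^{-\sqrt{\sigma K}}$ for large $K$. Until that many jumps have occurred, $|X|=o(K)$ and the cancellation rate is $\mu+o(1)$. The drift of $e^{W(T-t,X_t)}$ in state $k$, divided by its value, is
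\[
 -\partial_sW+\lambda_k\big(e^{W(s,k-1)-W(s,k)}-1\big)+\mu_k^+\big(e^{W(s,k+1)-W(s,k)}-1\big).
\]
This is bounded, and $W(s,k\mp1)-W(s,k)=\pm q_a(v)+O(1/s)$. By \eqref{eq:resolve} and \eqref{eq:HJ}, it tends to zero uniformly for $\sqrt\sigma\le s\le\sigma$, uniformly also in $a$ and in the states concerned. Optional stopping gives
\[
 \E\big[\exp(\xi_aX_T^-+\zeta_aX_T^+)\,\mathbf 1_E\bigm|X_{T-\sigma}\big]\le e^{o(\sigma)}=e^{o(j)} .
\]
We have $\sqrt{\sigma K}/j\to\infty$, and $(\xi_a,\zeta_a)\to(\xi,\zeta)$ as $a\to\lambda_*$. Markov's inequality, followed by $\delta\downarrow0$, gives both upper bounds.

\paragraph{Lower bounds.}
Fix $a\in(\lambda_*,\lambda_+)$ and $\delta>0$. Put
\[
 \beta=\frac{1+\delta}{\lambda_-e^{\xi_a}+\mu},\qquad u_1=\frac{\beta}{1-e^{-\xi_a}},\qquad
 \tilde q(u)=-\log\Big(1-\frac{\beta}{\max\{u,u_1\}}\Big).
\]
Define $y(u)=u\big[e^{-\tilde q(u)}(a-\mu\tilde q(u))-\mu\big]$ for $u\ge u_1$, and extend $y$ affinely to $[0,u_1]$ with $y(0)=-(1+\delta)$. Then
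\begin{equation}\label{eq:path}
 \tilde q=q_a(\mu+y/u),\qquad y'=\phi(\mu+y/u)e^{\tilde q}-\mu e^{-\tilde q}.
\end{equation}
For $u>u_1$ this follows from $u\tilde q'=1-e^{\tilde q}$. For $u<u_1$ we have $\tilde q=\xi_a$ and $\mu+y/u\le\lambda_-$, and the slope of $y$ is $\lambda_-e^{\xi_a}-\mu e^{-\xi_a}$.

As $u\to\infty$, $\mu+y(u)/u\to a$. Choose $L>u_1$ with $\mu+y(L)/L>\lambda_*$, and set $\sigma=Lj$. By \eqref{eq:entry}, $X_{T-\sigma}\le\lfloor jy(L)\rfloor$ with probability tending to one. A birth--death chain is stochastically monotone in its initial state. It therefore suffices to bound the probability of $\{X_T\le-j\}$ under the law $P$ of the chain started from $\lfloor jy(L)\rfloor$ at time $T-\sigma$.

Let $Q$ be the law obtained by multiplying the sales rate by $e^{\tilde q(s/j)}$ and the cancellation rate by $e^{-\tilde q(s/j)}$. These rates are bounded. By \eqref{eq:resolve}, the drift of $X$ under $Q$ is
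\[
 -\phi(\mu+X/s)e^{\tilde q}+\mu e^{-\tilde q},
\]
up to an error whose absolute value has expected integral $o(j)$. This drift is nonincreasing in $X$, and by \eqref{eq:path} the path $jy(s/j)$ follows it exactly. Put $\Delta=X_{T-s}-jy(s/j)$. The drift of $(j+\Delta^2)^{1/2}$ is then at most the absolute error plus $B/\sqrt j$. Hence $\sup_{s\le\sigma}\E_Q|\Delta|=o(j)$, and in particular $Q(X_T\le-j)\to1$.

The relative entropy of $Q$ with respect to $P$ is
\[
 \mathcal H=\E_Q\int_{T-\sigma}^T\Big[\lambda_t\big(\tilde qe^{\tilde q}-e^{\tilde q}+1\big)+\mu^+_{X_t}\big(1-e^{-\tilde q}-\tilde qe^{-\tilde q}\big)\Big]dt .
\]
By the estimate on $\Delta$, together with \eqref{eq:resolve}, \eqref{eq:HJ} and \eqref{eq:path},
\[
 \frac{\mathcal H}j\to\int_0^L\big[\tilde qy'-\partial_sW(u,y(u))\big]du=W(0,y(0))-W(L,y(L))\le(1+\delta)\xi_a .
\]
The entropy inequality $\log P(F)\ge-(\mathcal H+\log2)/Q(F)$ now gives
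\[
 \liminf j^{-1}\log\PP_x(X_T\le-j)\ge-(1+\delta)\xi_a .
\]
Let $\delta\downarrow0$ and $a\downarrow\lambda_*$.

For empty seats, take $a\in(\lambda_-,\lambda_*)$ and replace $(\xi_a,\lambda_-,1+\delta)$ by $(-\zeta_a,\lambda_+,-1-\delta)$ in the construction. Then $y(0)=1+\delta$, we have $\mu+y/u\ge\lambda_+$ for $u\le u_1$, and \eqref{eq:path} still holds. Choose $L>u_1$ with $\mu+y(L)/L<\lambda_*$ and use monotonicity in the opposite direction. The same argument gives the lower bound $-(1+\delta)\zeta_a$.

\paragraph{The uniform bound.}
The arguments above apply along any subsequence of capacities. Hence there is $j_0$ such that $\PP_x(|X_T|\ge j)\le e^{-j\min\{\xi,\zeta\}/2}$ whenever $j_0\le j\le K/j_0$. Since $|X_T|\le BK$, the bound $Be^{-j/B}$ follows for all $j$ and $K$. \qed

\section{Analysis of the Equilibrium}\label{app:eq}

We prove Theorem~\ref{thm:mfg}. Take $\pi_K(t,\lambda)=\lambda(b(t)-\lambda)$ on $[0,P_{\max}]$. For $c\ge0$ we have $\ell_K(t,c)=(b(t)-c)^+/2$, and $H$ equals the maximum in \eqref{eq:hjb}. Since $C_k\ge0$ by Lemma~\ref{lem:basic}, equations \eqref{eq:hjb} and \eqref{eq:hjb2} have the same solution for $k\le K$. Appendix~\ref{app:single} therefore applies.

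A selling firm quotes $b-\lambda_k$, and any other firm with $k>-M$ quotes a price in $[b,P_{\max}]$. Thus \eqref{eq:cons} implies
\begin{equation}\label{eq:E}
 0\le b(t)-1+\epsilon\,\E\lambda_t\le\epsilon P_{\max}\,\PP(\lambda_t=0).
\end{equation}
This is the only consequence of \eqref{eq:cons} that we use, apart from $0<b\le P_{\max}$.

\begin{lemma}\label{lem:scale}
Let $t_K=T-s_K\ge0$ with $s_K\to\infty$, possibly along a subsequence. Suppose that $\Theta_{X_{t_K}}(t_K)-Z\to0$ in probability, where $Z\ge0$ is a bounded function of $\chi$. Put
\[
 \hat\theta=\operatorname*{ess\,sup}Z,\qquad\hat\beta=\frac{2+\epsilon\,\E Z}{2+\epsilon},\qquad\hat b=c^{\hat\beta}+\frac{2f}{2+\epsilon}.
\]
If $t_K\equiv0$ or $\hat\theta<c_\infty$, then
\begin{gather}
 \E\int_{t_K}^T|\lambda_t-\lambda^Z(t)|\,dt=o(s_K),\label{eq:s1}\\
 \int_{t_K}^T\big|(b-c^{\hat\theta})^+-(\hat b-c^{\hat\theta})^+\big|\,dt=o(s_K).\label{eq:s2}
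\end{gather}
If in addition $\hat\theta<\hat\beta$, then $\int_{t_K}^T|b-\hat b|\,dt=o(s_K)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:track} conditionally on $X_{t_K}$, with $\theta=\Theta_{X_{t_K}}(t_K)$. If $\hat\theta<c_\infty$, then with probability tending to one $\theta$ is below a fixed number smaller than $c_\infty$. On that event $\Psi(X_T)+\theta X_T\ge-B$. If $t_K=0$, Lemma~\ref{lem:basic} gives $\theta\le\min\{B,c_\infty+o(1)\}$. Since $|X_T|\le BK$, we then have $\Psi(X_T)+\theta X_T\ge-o(K)$. In both cases \eqref{eq:s1} follows, because $\lambda^\theta$ is bounded and Lipschitz in $\theta$.

Let $\omega(t)=\E|\lambda_t-\lambda^Z(t)|$ and
\begin{equation}\label{eq:F}
 F_t(y)=y-1+\tfrac\epsilon2\,\E\big(y-c^Z(t)\big)^+ .
\end{equation}
This function has slope at least $1$, and it equals $(1+\epsilon/2)(y-\hat b(t))$ for $y\ge c^{\hat\theta}(t)$. By \eqref{eq:E}, $F_t(b)\ge-\epsilon\omega$.

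Fix $\delta\in(0,1)$. If $b\ge c^{\hat\theta}+\delta$, then $\lambda^Z\ge\delta/2$, so $\PP(\lambda_t=0)\le2\omega/\delta$. In this case \eqref{eq:E} gives $|b-\hat b|\le B\omega/\delta$. If $b<c^{\hat\theta}+\delta$, then $F_t(c^{\hat\theta}+\delta)\ge-\epsilon\omega$, so $\hat b\le c^{\hat\theta}+\delta+\epsilon\omega$. The integrand in \eqref{eq:s2} is thus at most $\delta+B\omega/\delta$, which proves \eqref{eq:s2}. If $\hat\theta<\hat\beta$, then $\hat b-c^{\hat\theta}\ge1/B$, and $|b-\hat b|$ is at most $B$ times that integrand.
\end{proof}

\paragraph{The fluid limit.}
By Lemma~\ref{lem:basic} and Helly's theorem, every subsequence has a further subsequence along which $\Theta_{\lceil xK\rceil}(0)\to\vartheta(x)$ for all $x\in[x_-,1]$. The limit is nonincreasing and bounded, with values in $[0,c_\infty]$. We apply Lemma~\ref{lem:scale} with $t_K=0$ and $Z=\vartheta(\chi)$, and we put $\hat\lambda=(\hat\beta-\hat\theta)/2$. Define
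\[
 \Phi(x,y)=1-(1-x)S(0)-\frac1K\int_0^TS\Big(\frac f{2+\epsilon}+yD\Big)^+ .
\]
This function is independent of $K$ and nonincreasing in $y$. For $y\ge0$ it is a positive multiple of $\lambda_*(x)-y$.

The proof of \eqref{eq:s1} applies under each $\PP_x$. Together with \eqref{eq:bal}, it gives $\E_x|X_T/K-\Xi_K(x)|\to0$, where
\[
 \Xi_K(x)=1-(1-x)S(0)-\frac1K\int_0^TS\lambda^{\vartheta(x)} .
\]
By \eqref{eq:track}, $\E_x[\Psi(X_T)+\vartheta(x)X_T]\le o(K)$. The integrand is at least $\vartheta(x)X_T^+-o(K)$, and it is at least $X_T^-/B-B$ if $\vartheta(x)<c_\infty$. Hence
\begin{equation}\label{eq:slack}
 \vartheta(x)>0\ \Rightarrow\ \limsup\Xi_K(x)\le0,\qquad \vartheta(x)<c_\infty\ \Rightarrow\ \liminf\Xi_K(x)\ge0 .
\end{equation}
Since $\vartheta$ is nonincreasing, the set $I_\delta=\{x\in[x_-,1]:x\le x_-+\delta,\ |\vartheta(x)-\hat\theta|\le\delta\}$ has positive $\nu$-measure for each $\delta>0$. By \eqref{eq:s2},
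\begin{equation}\label{eq:low}
 \limsup|\Xi_K(x)-\Phi(x_-,\hat\lambda)|\le B\delta\qquad(x\in I_\delta).
\end{equation}
If $\hat\lambda\le0$, then $\hat\theta\ge\hat\beta>0$. Combining \eqref{eq:slack} with \eqref{eq:low} and letting $\delta\downarrow0$ shows that
\begin{equation}\label{eq:alt}
 \hat\lambda\le0\ \Rightarrow\ \Phi(x_-,\hat\lambda)\le0 .
\end{equation}

\paragraph{The case $\lambda_*(x_-)\le0$.}
Fix $q>0$. It suffices to show that $\E e^{-qX_T}\to\infty$ along the subsequence just chosen. If $\hat\lambda>0$, then $\Phi(x_-,\hat\lambda)<0$. By \eqref{eq:low}, $X_T\le-K/B$ then has probability bounded away from zero, and the claim follows.

If $\hat\lambda\le0$, take a small $\delta>0$, a point $x\in I_{\delta^2}$ and $t=T-\delta K$. On $[t,T]$ we have $f\le B\delta$. By \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:low} and \eqref{eq:alt}, both $\int_t^T\lambda_u\,du$ and $X_T$ are at most $B\delta^2K$ with $\PP_x$-probability tending to one. By \eqref{eq:bal}, the number $n=K-X_t$ of bookings then satisfies $nS(t)\ge(1-B\delta^2)K$ with probability tending to one.

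Given $X_t$, the variable $K-X_T$ stochastically dominates a binomial variable with parameters $n$ and $S(t)=1-\mu\delta+o(\delta)$. For $n$ as above we obtain
\[
 \log\E[e^{-qX_T}\mid X_t]\ge n\log\big(1-S(t)+S(t)e^q\big)-qK\ge K\big[\mu\delta(q-1+e^{-q})-o(\delta)\big].
\]
The bracket is positive for small $\delta$, and $\nu(I_{\delta^2})>0$. This proves the second assertion of (i).

\paragraph{Identification of the limit when $\lambda_*(x_-)>0$.}
From now on assume $\lambda_*(x_-)>0$. Then $\Phi(x,y)>0$ for $x\ge x_-$ and $y\le0$, so \eqref{eq:alt} forces $\hat\lambda>0$. By Lemma~\ref{lem:scale}, $\int_0^T|b-\hat b|=o(K)$, and therefore
\[
 \Xi_K(x)\to\Phi\big(x,(\hat\beta-\vartheta(x))/2\big).
\]
Also $\hat\beta=1-\epsilon(\hat\beta-\E Z)/2\le1$.

If $\vartheta(x)>0$, then \eqref{eq:slack} gives $(\hat\beta-\vartheta(x))/2\ge\lambda_*(x)>0$. Hence $\vartheta(x)<\hat\beta\le1\le c_\infty$ for every $x$, and \eqref{eq:slack} gives $(\hat\beta-\vartheta(x))/2\le\lambda_*(x)$. It follows that $(\hat\beta-\vartheta(x))/2=\min\{\lambda_*(x),\hat\beta/2\}$. Integrating against $\nu$ shows that $\hat\beta$ solves \eqref{eq:bstar}. Thus
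\[
 \vartheta(x)=\big(b_*-2\lambda_*(x)\big)^+,\qquad \hat b=c^{b_*}+\frac{2f}{2+\epsilon}.
\]
These limits do not depend on the subsequence, so the full sequence converges. We keep $Z=\vartheta(\chi)$ and $F_t$ as in \eqref{eq:F}, and we note that $F_t(\hat b(t))=0$.

\paragraph{Passing from one time scale to the next.}
Suppose that $s_K\to\infty$ and $\Theta_{X_{T-s_K}}(T-s_K)-Z\to0$ in probability. We claim that
\begin{equation}\label{eq:step}
 b(t)\ge\hat b(t)-o(1)\qquad\text{uniformly for } T-s_K\le t\le T-s_K/4 .
\end{equation}
Take any times $t'=t'_K$ in this interval. Put $Z'=\Theta_{X_{t'}}(t')$ and $E=\{Z'\le Z-\delta\}$. On $E$ we have $Z'\le\vartheta(x_-)<c_\infty$. The Markov property and \eqref{eq:track} therefore give $\E[\mathbf 1_E\int_{t'}^T|\lambda_t-\lambda^{Z'}|\,dt]=o(s_K)$. By \eqref{eq:s1},
\[
 \E\Big[\mathbf 1_E\int_{t'}^T(\lambda^{Z'}-\lambda^Z)\,dt\Big]=o(s_K).
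\]
By Lemma~\ref{lem:scale}, replacing $b$ by $\hat b$ changes the integral by $o(s_K)$. After this replacement the integrand on $E$ is $(Z-Z')D/2\ge\delta/B$. Since $T-t'\ge s_K/4$, we get $\PP(E)\to0$ for every $\delta>0$. Hence $\E\lambda_{t'}\le\E\lambda^Z(t')+o(1)$, and \eqref{eq:E} gives $F_{t'}(b(t'))\ge-o(1)$. This proves \eqref{eq:step}.

\paragraph{Convergence on all time scales.}
Fix $\vartheta(x_-)<\theta_1<\theta_2<b_*$, so that $\hat b-c^{\theta_2}\ge1/B$. Let $s_K$ be the smallest $s\ge0$ such that $b\ge c^{\theta_2}$ on $[0,T-s)$. Applying \eqref{eq:step} from time zero gives $s_K\le T/4$ for large $K$.

Suppose that $s_K\to\infty$ along a subsequence. Lemma~\ref{lem:conc} applies with $\sigma=2s_K$ and $h=1/2$, and it shows that $\Theta_{X_{T-2s_K}}(T-2s_K)-Z\to0$ in probability. By \eqref{eq:step}, we then have $b\ge c^{\theta_2}$ on $[T-2s_K,T-s_K/2]$ for large $K$. This contradicts the definition of $s_K$. Hence $s_K$ is bounded.

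Now let $T-t_K\to\infty$. Lemma~\ref{lem:conc} gives $\Theta_{X_{t_K}}(t_K)-Z\to0$ in probability. Since $b(t_K)\ge c^{\theta_2}(t_K)$ for large $K$, it follows that $\PP(\lambda_{t_K}=0)\to0$. By \eqref{eq:E}, $F_{t_K}(b(t_K))\to0$. We conclude that
\begin{equation}\label{eq:unif}
 \sup_{t\le T-s}|b(t)-\hat b(t)|\to0\qquad\text{as }\min\{s,K\}\to\infty .
\end{equation}

\paragraph{Completion of the proof.}
By \eqref{eq:unif}, (S1) holds with $\ell(t/K,c)=(\hat b(t)-c)^+/2$. If $0<\lambda_*(x)<b_*/2$, then (S2) holds with $\theta_*=b_*-2\lambda_*(x)$, and (S3) holds with any $\theta_2\in(\theta_*,b_*)$. We have $\lambda_*=\lambda_*(x)$ and $\lambda_+=b_*/2$, and $\lambda_-=0$ because $b_*\le1\le c_\infty$. Theorem~\ref{thm:single} gives (ii).

If $\lambda_*(x)>b_*/2$, we use $\lambda_t\le\lambda^0(t)$. By \eqref{eq:bal} and \eqref{eq:unif},
\[
 X_T\ge K\big(\Phi(x,b_*/2)-o(1)\big)+N_T,\qquad \Phi(x,b_*/2)>0 .
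\]
Inequality \eqref{eq:freedman} gives (iii).

Finally, choose $x\in(0,x_-]$ with $\lambda_*(x)>0$ and $\lambda_*(x)\ne b_*/2$. By stochastic monotonicity, $\PP(X_T\le-j)\le\PP_x(X_T\le-j)$. The right side is at most $Be^{-j/B}$, either by Theorem~\ref{thm:single} or by (iii) together with $X_T\ge-M$. This proves the first assertion of (i). \qed

\begin{thebibliography}{99}
\bibitem{abdallah} T. Abdallah and J. Reed. Regime dependent approximations for the single-item dynamic pricing problem. Manuscript.
\bibitem{aydin} B. Ayd{\i}n, E. Parmaks{\i}z and R. Sircar. Fare game: A mean field model of stochastic intensity control in dynamic ticket pricing. Manuscript, revised November 2025.
\bibitem{brenier} Y. Brenier and S. Osher. The discrete one-sided Lipschitz condition for convex scalar conservation laws. \emph{SIAM J. Numer. Anal.} 25, 1988.
\bibitem{camilli} F. Camilli, M. Lauri\`ere and Q. Tang. Learning equilibria in Cournot mean field games of controls. arXiv:2405.01812.
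\bibitem{chan} P. Chan and R. Sircar. Bertrand and Cournot mean field games. \emph{Appl. Math. Optim.} 71, 2015.
\bibitem{chen} Y. Chen and Y. Nakano. Mean field games in dynamic ticket pricing with overselling and cancellations. arXiv:2611.02402.
\bibitem{dai} J. Dai, A. J. Kleywegt and Y. Xiao. Network revenue management with cancellations and no-shows. \emph{Prod. Oper. Manag.} 28, 2019.
\bibitem{donnelly} R. Donnelly and Z. Li. Dynamic inventory management with mean-field competition. arXiv:2210.17208.
\bibitem{freund} D. Freund and J. Zhao. Overbooking with bounded loss. arXiv:2204.11148.
\bibitem{gallegohu} G. Gallego and M. Hu. Dynamic pricing of perishable assets under competition. \emph{Management Sci.} 60, 2014.
\bibitem{gvr} G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Sci.} 40, 1994.
\bibitem{graber} P. J. Graber and C. Mouzouni. On mean field games models for exhaustible commodities trade. arXiv:1807.10344.
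\bibitem{jasin} S. Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Oper. Res.} 62, 2014.
\bibitem{rothstein} M. Rothstein. An airline overbooking model. \emph{Transportation Sci.} 5, 1971.
\bibitem{shwartz} A. Shwartz and A. Weiss. \emph{Large Deviations for Performance Analysis}. Chapman and Hall, 1995.
\bibitem{subramanian} J. Subramanian, S. Stidham and C. J. Lautenbacher. Airline yield management with overbooking, cancellations, and no-shows. \emph{Transportation Sci.} 33, 1999.
\bibitem{geer} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1995.
\bibitem{wang} Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861.
\end{thebibliography}

\end{document}
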